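# How Much Redundancy Does One-Shot Training Need? A Threshold for Global Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing each data chunk on several workers reduces the error that model averaging leaves behind. We ask how much redundancy is needed before one round of short messages determines a *global* minimizer of a non-convex objective. Suppose that each of $p$ workers stores $q$ of $p$ Lipschitz chunks in dimension $d$, and let $\kappa=\frac{p}{p-q}\log_2(2(p-q))$. For accuracy $\varepsilon\le1/p$, we prove that the threshold is $\kappa=\Theta(d\log(1/\varepsilon))$. Below it, every placement needs $\varepsilon^{-\Omega(d)}$ bits, with any number of rounds. Above it, one round and $(d/\varepsilon)^{O(1)}$ bits suffice. With one more logarithmic factor in $\kappa$, each worker sends a single quantized model, and the bitwise XOR of these models is an $\varepsilon$-minimizer with high probability. Averaging over the reals, in contrast, leaves an error of order at least $1/(d\kappa^2)$ whatever the workers compute. The results concern communication only, and local computation is unrestricted.

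## 1. Introduction

Consider the distributed minimization of

$$F(\mathbf x)=\sum_{i=1}^p f_i(\mathbf x),\qquad \mathbf x\in[0,1]^d,$$

where $f_i$ is the loss on the $i$th data chunk. In the RI-SGD algorithm of Haddadpour et al. (2019), each of $p$ workers stores a fraction $\gamma=q/p$ of the chunks, trains locally, and periodically averages its model with the others.

One of their experiments averages only once, at the end of training. As redundancy grows, the result approaches that of fully synchronous SGD. Their convergence bound, however, contains a residual term proportional to $1-\gamma$. To make it negligible they take $1-\gamma=p^{-2.5}T^{-1/2}$ for $T$ iterations, which for integer $q$ forces full replication. This raises a question:

*Can partial redundancy make one round of communication as good as pooling the data? If so, how much is needed?*

One might expect $1-\gamma$ to shrink polynomially with the target accuracy, since no worker can evaluate the chunks it lacks. We show that a polynomial dependence is forced by averaging, and that other ways of combining the messages need only a logarithmic one.

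**Contributions.**

- We determine, up to constant factors, the redundancy at which the communication cost of global optimization falls from exponential to polynomial in $d$. The upper bound uses one round, and the lower bound allows any number (Theorems 4.1 and 4.2).
- We do so both for the best placement and for the cyclic one. They differ by a factor of order $\log(2(p-q))$.
- We give a scheme in which every worker sends one model-sized message. A variant tolerates the failure of a constant fraction of the workers (Theorem 4.3).
- We prove an error floor for every one-shot averaging scheme. We also show that short one-round messages need $\kappa$ nearly linear in $d$ even for well-conditioned convex problems (Theorem 4.4).

## 2. Related Work

**One-shot training and bit complexity.** One-shot averaging was analyzed for i.i.d. data by Zhang et al. (2013), and Arjevani & Shamir (2015) proved limits on single-round methods. The bit complexity of convex optimization has been studied by Tsitsiklis & Luo (1987), Vempala et al. (2020) and Ghadiri et al. (2024). In these works the workers hold separate data.

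**Redundancy.** Gradient coding (Tandon et al., 2017) uses replication to tolerate stragglers. Ye & Abbe (2018) use it to shorten messages by a factor of at most $q$. Lee et al. (2017) store extra random samples to save rounds on convex problems. The saving obtained here is exponential in $1/(1-\gamma)$.

**Number-on-the-forehead protocols.** When each of $k$ parties sees every input but its own, one obtains the model of Chandra et al. (1983). Grolmusz (1994) and Babai et al. (2004) found that about $\log n$ such parties can cheaply count the columns of a $k\times n$ Boolean table that have certain properties. For an alphabet of size $A$, the protocol of Chattopadhyay & Saks (2014) needs about $A\log n$ parties, and the deterministic simultaneous protocol of Hamoudi (2018) needs $4^{2A}\log n$. Loss values require $A\ge1/\varepsilon$, so these protocols need redundancy at least polynomial in $1/\varepsilon$. We have not found earlier work that uses this model to study redundancy in non-convex training.

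**Borrowed tools.** Assigning each term of a polynomial to a party who can evaluate it is due to Håstad & Goldmann (1991). We also use:

- the random polynomial for OR of Razborov (1987), and the idea of interpolating a symmetric function near its expected weight, as in Alman & Williams (2015);
- multiplication in extension fields by evaluation and interpolation (Chudnovsky & Chudnovsky, 1988; Bshouty, 2014);
- isolation in the spirit of Valiant & Vazirani (1986), and a standard bound on transversals (Alon, 1990).

Theorem 4.2 is a reduction to a theorem of Sherstov (2014). Theorem 4.4(b) adapts the addressing argument of Nisan & Wigderson (1993).

## 3. One-Shot Training with Redundancy

Logarithms are to base 2. A *placement with budget* $q<p$ gives each worker at most $q$ chunks and stores every chunk somewhere. Put

$$s=p-q,\qquad \kappa=\frac{\log(2s)}{1-\gamma}=\frac ps\log(2s).$$

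Note that $\kappa\le p$. In the *cyclic placement*, worker $j$ stores chunks $j,\dots,j+q-1$ modulo $p$.

Fix $0<\varepsilon\le1/6$ and $0<\delta\le 1/3$. An *$\varepsilon$-minimizer* is a point with $F(\mathbf x)\le F^*+\varepsilon$, where $F^*=\min F$. Let $b=\lceil\log(p/\varepsilon)\rceil$, and let $\Gamma$ be the set of centers of the $N=2^{db}$ subcubes of side $2^{-b}$. Writing each coordinate with $b$ bits identifies $\Gamma$ with $\mathbb F_2^{db}$.

**Definition 1 (Halving placement).** Let $k\ge2$ be a power of two. A placement is *$k$-halving* if the chunks can be partitioned into $k$ groups so that any $k/2$ groups are stored together on some worker.

**Definition 2 (Order).** A function of several arguments has *order* at most $D$ if it is a sum of functions that each depend on at most $D$ of the arguments.

The order of a product is at most the sum of the orders. Under a $k$-halving placement, a function of order $k/2$ in the groups can be computed in one round, because each of its terms is known to some worker. Our scheme rests on the fact that a minimizer of $F$ agrees, with high probability, with a random function of this kind in characteristic 2.

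> **Algorithm 1: One-shot XOR aggregation**
>
> 1. Each worker tabulates its chunks on $\Gamma$.
> 2. From a shared random string, the workers draw the function $P=\sum_TP_T$ of Appendix F. Here $T$ ranges over sets of $k/2$ groups, and $P_T\in\mathbb F_2^{db}$ depends only on the groups in $T$.
> 3. Each $T$ is assigned to the first worker that stores it. Worker $j$ sends $\mathbf x_j$, the XOR of its terms.
> 4. The server outputs $\mathbf x_1\oplus\dots\oplus\mathbf x_p\in\Gamma$.

## 4. Communication Analysis

### 4.1. Assumptions

**Assumption 1 (Lipschitz chunks).** $|f_i(\mathbf x)-f_i(\mathbf y)|\le\|\mathbf x-\mathbf y\|_\infty$ for every $i$.

**Assumption 2 (Communication model).** Each worker knows the functions it stores and can compute without restriction. The server holds no data. All parties share a random string that is independent of the data.

In a *one-round* protocol, each worker sends the server one message of fixed length. In a general protocol, the workers speak any number of times and everyone hears every message. The *cost* is the worst-case total number of bits. Guarantees must hold for all data satisfying Assumption 1. Below, $c$ and $C$ denote positive absolute constants.

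### 4.2. Main Results

**Theorem 4.1.** *For every budget $q<p$, there are a placement and a one-round protocol that return an $\varepsilon$-minimizer with probability at least $1-\delta$, at cost at most*

$$\Big(\frac{pd}{\varepsilon\delta}\Big)^{C}\Big(1+\Big(\frac{2p}{\varepsilon}\Big)^{d}2^{-c\kappa}\Big).$$

*For the cyclic placement, the same holds with $1/(1-\gamma)$ in place of $\kappa$.*

**Theorem 4.2.** *For every placement with budget $q$, every protocol that returns an $\varepsilon$-minimizer with probability at least $2/3$ has cost at least*

$$c\,\frac{\lfloor1/(3\varepsilon)\rfloor^{d/2}}{\kappa\,2^{\kappa}}-2.$$

*For the cyclic placement, the same holds with $\lceil1/(1-\gamma)\rceil$ in place of $\kappa$.*

**Corollary 4.2.1 (Threshold).** *Let $\varepsilon\le\min\{1/p,1/36\}$ and $\delta=1/3$.*

- *If $\kappa\ge Cd\log(1/\varepsilon)$, some placement admits a one-round protocol of cost $(d/\varepsilon)^{O(1)}$.*
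- *If $\kappa\le\frac1{16}d\log(1/\varepsilon)$, every protocol for every placement has cost at least $c\,\varepsilon^{-d/8}-2$.*

This follows from $2p/\varepsilon\le\varepsilon^{-3}$, $\lfloor1/(3\varepsilon)\rfloor\ge\varepsilon^{-1/2}$ and $\kappa2^\kappa\le4^\kappa$. In the same way, the threshold for the cyclic placement is $1/(1-\gamma)=\Theta(d\log(1/\varepsilon))$.

With slightly more redundancy, every message is the size of one model.

**Theorem 4.3.** *Let $\Lambda=\log(p/(\varepsilon\delta))$.*

*(a) If $\kappa\ge Cd\Lambda^2$, there is a placement with budget $q$ for which Algorithm 1 returns an $\varepsilon$-minimizer with probability at least $1-\delta$. Each worker sends $d\lceil\log(p/\varepsilon)\rceil$ bits.*

*(b) If $1/(1-\gamma)\ge Cd\Lambda^2$, this holds for the cyclic placement. There is also a variant, with the same message length and guarantee, that tolerates any set of fewer than $p/8$ silent workers.*

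We next compare with averaging. An *averaging scheme* outputs $\hat{\mathbf x}=\sum_jw_j\mathbf x_j\in[0,1]^d$, where the real weights $w_j$ are fixed and $\mathbf x_j\in\mathbb R^d$ is an integrable random vector computed by worker $j$ alone. Any local training procedure is allowed.

**Theorem 4.4.** *Let $d\ge2$, and fix any placement with budget $q$. The following hold even if all chunks are convex and $F$ is $\frac1{2d}$-strongly convex and $\frac3{2d}$-smooth.*

*(a) Every averaging scheme has, on some instance,*
$$\mathbb E F(\hat{\mathbf x})-F^*\ge\frac1{10^4\,d\,\kappa^2}.$$

*(b) Suppose that $\beta=\lfloor\log(1/(100\sqrt{d\varepsilon}))\rfloor\ge1$. Every one-round protocol that returns an $\varepsilon$-minimizer with probability at least $2/3$ has cost at least $0.04\cdot2^{(d-1)\beta/\kappa}$.*

**Remark 1.** For fixed $\delta$ and $\kappa\gg d\log^2p$, Algorithm 1 reaches accuracy $p\,2^{-c\sqrt{\kappa/d}}$, far below the floor in part (a). Since $\|\nabla F\|^2\ge(F-F^*)/d$ on these instances, Theorem 4.4 also limits the search for stationary points.

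**Remark 2.** Two gaps remain. Theorem 4.3 uses one more logarithmic factor than Theorem 4.2 shows to be necessary. Theorems 4.1 and 4.2 locate the threshold up to a constant, but the constants in their exponents do not match.

## 5. Conclusion

Partial redundancy can make one round of communication sufficient for accurate global optimization. The amount needed is $\kappa=\Theta(d\log(1/\varepsilon))$, and further rounds change this by at most a constant factor. An error floor polynomial in $1/\kappa$ is inherent in one-shot averaging, but a different aggregation rule avoids it.

These are not practical algorithms. The constants are very large, and the local work is exponential in $d$, as it must be for black-box global optimization. It is open whether efficient local training can gain anything from aggregation over a finite field.

## A. Notation

We write $[E]$ for the indicator of $E$, and $\|\cdot\|$ for the Euclidean norm. For $\mathbf x\in\Gamma$, define the rounded losses

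$$v_i(\mathbf x)=\Big\lfloor\frac{2p}\varepsilon\big(f_i(\mathbf x)-f_i(\mathbf 0)+1\big)\Big\rfloor\in\Big[0,\frac{4p}\varepsilon\Big].$$

*Table 1. Symbols used in the proofs.*

| Symbol | Meaning |
|---|---|
| $V_g$ | Sum of the tables $v_i$ over the chunks of group $g$ |
| $V$ | $\sum_iv_i=V_1+\dots+V_k$ |
| $B$ | Least multiple of 64 with $2^B-1>4p^2/\varepsilon$ |
| $R$ | $2^B-1$, so that $0\le V(\mathbf x)<R=O(p^2/\varepsilon)$ |
| $\mathbb K$, $\mathbb K_n$ | The field with $2^{64}$ elements, and its extension of degree $n$ |

## B. Comparison with Related Schemes

Table 2 lists the redundancy used by each scheme, for constant failure probability. RI-SGD solves a different problem under different assumptions, and its local steps are cheap. The second row is the number of groups required if the earlier protocol is applied to the tables $V_g$.

*Table 2. Redundancy and accuracy.*

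| Scheme | Redundancy | Guarantee |
|---|---|---|
| RI-SGD | $1-\gamma$ proportional to $\varepsilon$ | Squared gradient at most $\varepsilon$, many rounds |
| Chattopadhyay & Saks (2014) | $k\gtrsim(d/\varepsilon)\log(1/\varepsilon)$ | Counts the grid points with a given loss |
| Theorem 4.1 | $\kappa\gtrsim d\log(p/\varepsilon)$ | $\varepsilon$-minimizer, one round, polynomial cost |
| Theorem 4.3 | $\kappa\gtrsim d\log^2(p/\varepsilon)$ | $\varepsilon$-minimizer, one model per worker |
| Theorem 4.2 | $\kappa\gtrsim d\log(1/\varepsilon)$ | Necessary to avoid cost $\varepsilon^{-\Omega(d)}$ |

## C. Proof of Theorem 4.1

The proof uses three lemmas, which are proved in Appendix D. The first supplies the placement.

**Lemma C.1.** *Suppose that $s\le p/4$.*

*(i) The cyclic placement is $k$-halving for some $k\ge p/(4s)$, and any $k/2$ of its groups are stored together on at least $p/8$ workers.*

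*(ii) Some placement with budget $q$ is $k$-halving with $k\ge\kappa/12$.*

The second makes the minimizer unique. Put $\nu=\delta/4$, $J=\lceil\nu^{-1}\ln(N/\nu)\rceil$ and $W=JR$. From the shared string, draw independent integers $G(\mathbf x)\ge0$ with $\Pr[G(\mathbf x)\ge j]=(1-\nu)^j$. Define the *key*

$$K(\mathbf x)=J\,V(\mathbf x)+\max\{J-1-G(\mathbf x),0\}\in\{0,\dots,W-1\}.$$

**Lemma C.2.** *Every minimizer of $K$ on $\Gamma$ is an $\varepsilon$-minimizer of $F$. With probability at least $1-2\nu$, $K$ has only one minimizer.*

The third converts low order in the grid points into low order in the groups.

**Lemma C.3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $k\ge2$ be a power of two, let $\emptyset\ne X\subseteq\Gamma$, and let $H:\{0,\dots,R-1\}^X\to\mathbb F_2^L$ have order at most $r$, where $r\ge1$. There is a random $\mathbb F_2^L$-valued function $P(V_1,\dots,V_k)$ of order at most $k/2$, drawn independently of the data, such that for all data*

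$$\Pr\big[P(V_1,\dots,V_k)\ne H(V|_X)\big]\le C_0\,(|X|R)^r\,2^{-c_0k}.$$

Under a $k$-halving placement, the server obtains the value of $P$ from one $L$-bit message per worker, as in Algorithm 1.

**Final step.** There is always a trivial protocol in which one holder of each chunk sends its table $v_i$, at total cost at most $pNB$. If $s>p/4$, then $\kappa\le4\log(2p)$, and this protocol meets the bound.

Otherwise, take $k$ from Lemma C.1 and put $n_0=\lfloor2^{c_0k}/(4C_0R)\rfloor$. If $n_0=0$, then $1<4C_0R\,2^{-c_0k}$, and the trivial protocol again meets the bound.

If $n_0\ge1$, split $\Gamma$ into $\lceil N/n_0\rceil$ sets $X$ of size at most $n_0$. For each, let

$$H_X=\Big(\sum_{\mathbf x\in X}[K(\mathbf x)=w]\,(1,\mathbf x)\Big)_{0\le w<W}\in\mathbb F_2^{W(db+1)}.$$

Given $G$, this function has order 1 in the values $V(\mathbf x)$. By Lemma C.3, the server can obtain it with error probability at most $1/4$. Run $O(\log(N/\nu))$ independent copies in parallel and take the majority. Then all the $H_X$ are correct with probability at least $1-\nu$.

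The server finds the least $w$ at which some $H_X$ has a nonzero entry. If $K$ has a unique minimizer $\mathbf x^*$, that entry is $(1,\mathbf x^*)$. By Lemma C.2, the protocol succeeds with probability at least $1-3\nu$. Its cost is at most

$$p\,W(db+1)\cdot O(\log(N/\nu))\cdot\big(1+8C_0RN\,2^{-c_0k}\big).$$

Both $R$ and $W$ are polynomial in $pd/(\varepsilon\delta)$, and $N\le(2p/\varepsilon)^d$. The two parts of Lemma C.1 give the two claims. ∎

## D. Proof of Lemmas

### D.1. Proof of Lemma C.1

(i) Let $k\ge2$ be the largest power of two not exceeding $p/(2s)$. Cut the cycle of chunks into $k$ arcs, each of length at least $\lfloor p/k\rfloor\ge\max\{2s,p/(2k)\}$. These arcs are the groups.

An arc of length $a$ contains all the missing chunks of $a-s+1\ge a/2$ workers. Given $k/2$ groups, the remaining $k/2$ arcs therefore supply at least $\frac k2\cdot\frac p{4k}=p/8$ workers who store all the given groups.

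(ii) For $s=1$, use (i). For $s\ge2$, let $\ell$ and $m$ be the largest powers of two not exceeding $\log(2s)$ and $p/(3s)$, respectively. Then $2\le\ell\le s$ and $m\ge1$.

Form $m$ blocks of $\ell$ groups, each group having at least $\lceil2s/\ell\rceil$ chunks. This is possible because $m(2s+\ell)\le p$. For every block and every choice of $\ell/2$ of its groups, let one worker store everything except those groups. Such a worker misses at least $s$ chunks, and at most $m2^\ell\le p$ workers are used.

There are $k=m\ell\ge\kappa/12$ groups. Any $k/2$ of them include at most half of some block, so some worker stores them all. ∎

### D.2. Proof of Lemma C.2

A minimizer of $K$ minimizes $V$. Up to an additive constant, $\frac\varepsilon{2p}V$ lies between $F-\varepsilon/2$ and $F$. Some grid point has value at most $F^*+p2^{-b-1}\le F^*+\varepsilon/2$. This proves the first claim.

With probability at least $1-N(1-\nu)^J\ge1-\nu$, all the $G(\mathbf x)$ are below $J$. In that case the minimizers of $K$ are the maximizers of $G$ on the set $A=\arg\min V$. There is nothing more to prove if $|A|=1$. Otherwise, let $M_{\mathbf x}$ be the maximum of $G$ on $A\setminus\{\mathbf x\}$. The probability that $G$ has a unique maximizer on $A$ is

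$$\sum_{\mathbf x\in A}\Pr[G(\mathbf x)>M_{\mathbf x}]\overset{①}=(1-\nu)\sum_{\mathbf x\in A}\Pr[G(\mathbf x)\ge M_{\mathbf x}]\overset{②}\ge1-\nu.$$

Here ① uses independence and the geometric law, and ② holds because some point attains the maximum. ∎

### D.3. Proof of Lemma C.3

We first establish two facts about products. Throughout this subsection, $k_0=2^{32}$.

**Lemma D.1.** *Let $k\ge k_0$ be a power of two, and let $n\le k$. There are $M\le2^{132k/k_0}$, elements $e_1,\dots,e_M\in\mathbb K_n$ and maps $\lambda_{a,i}:\mathbb K_n\to\mathbb K$ such that*

$$z_1\cdots z_k=\sum_{a=1}^Me_a\prod_{i=1}^k\lambda_{a,i}(z_i)\qquad\text{for all }z_1,\dots,z_k\in\mathbb K_n.\tag{1}$$

*Proof.* Let $\rho(k,n)$ be the least number of terms in an identity of the form (1), and let $\rho(k)=\max_{n\le k}\rho(k,n)$. Clearly $\rho(k,1)=1$. Multiplying two identities gives $\rho(2k,n)\le\rho(k,n)^2$. We claim that

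$$\rho(k,n)\le kn\,\rho(k,n')\qquad\text{whenever }|\mathbb K_{n'}|\ge kn.\tag{2}$$

Write $\mathbb K_n=\mathbb K(\alpha)$, and write each $z\in\mathbb K_n$ as $Q_z(\alpha)$, where $Q_z$ is a polynomial over $\mathbb K$ of degree less than $n$. Choose distinct points $\theta_1,\dots,\theta_{kn}\in\mathbb K_{n'}$.

On polynomials over $\mathbb K$ of degree less than $kn$, evaluation at these points is injective and $\mathbb K$-linear. Hence there are $\mathbb K$-linear maps $L_j:\mathbb K_{n'}\to\mathbb K_n$ with $Q(\alpha)=\sum_jL_j(Q(\theta_j))$ for every such $Q$. Taking $Q=\prod_iQ_{z_i}$ gives

$$z_1\cdots z_k=\sum_{j=1}^{kn}L_j\Big(\prod_{i=1}^kQ_{z_i}(\theta_j)\Big).$$

Expand each product in $\mathbb K_{n'}$ with $\rho(k,n')$ terms, and move the scalars from $\mathbb K$ outside $L_j$. This proves (2).

Since $|\mathbb K|=k_0^2$, inequality (2) with $n'=1$ gives $\rho(k_0)\le k_0^2$. Applied to $2k$ factors with $n'=k$, it gives $\rho(2k)\le4k^2\rho(k)^2$. Thus $\Psi(k)=16k^2\rho(k)$ satisfies $\Psi(2k)\le\Psi(k)^2$ and $\Psi(k_0)\le2^{132}$. The lemma follows by induction. ∎

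**Lemma D.2.** *Let $k\ge k_0$ be a power of two. There is a random function $\mathbb K^k\to\mathbb K$ of order at most $k/2$ that, at each fixed input, differs from $z_1\cdots z_k$ with probability at most $129\,e^{-k/2^{17}}$.*

*Proof.* To detect zero factors, take independent uniform bits $\xi_{\ell,i}$ and put

$$Z_0=\prod_{\ell=1}^{k/4}\Big(1+\sum_{i=1}^k\xi_{\ell,i}[z_i=0]\Big)\in\mathbb F_2.$$

This has order at most $k/4$. It equals 1 if no $z_i$ vanishes. Otherwise it equals 0, except with probability $2^{-k/4}$.

Next, let $\theta$ generate $\mathbb K^\times$. Write $z_i=\theta^{a_i}$, with the convention $a_i=0$ when $z_i=0$. Draw independent uniform residues $r_i$ modulo $2^{64}-1$. Let $Y_{i,0},\dots,Y_{i,63}$ be the binary digits of $(a_i+r_i)\bmod(2^{64}-1)$, and let $u_\ell=\sum_iY_{i,\ell}$ as an integer. If no $z_i$ vanishes, then

$$z_1\cdots z_k=\theta^{\sum_\ell2^\ell u_\ell-\sum_ir_i}.\tag{3}$$

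Each $u_\ell$ is a sum of $k$ independent bits, and its mean $\mu_\ell$ does not depend on the input. Put $w=k/256$. Let $\hat u_\ell$ be the integer in $[\mu_\ell-w/2,\mu_\ell+w/2)$ that is congruent to $u_\ell$ modulo $w$. By Hoeffding's inequality,

$$\Pr[\hat u_\ell\ne u_\ell\text{ for some }\ell]\le64\cdot2e^{-w^2/(2k)}=128\,e^{-k/2^{17}}.$$

Let $Z_1$ be the right side of (3) with $\hat u_\ell$ in place of $u_\ell$. For fixed $r_1,\dots,r_k$, it is a function of the lowest $\log w$ binary digits of each $u_\ell$. It is therefore a multilinear polynomial over $\mathbb K$ in those digits.

By Lucas' theorem, digit $j$ of $u_\ell$ is $\binom{u_\ell}{2^j}\bmod2$. This is the elementary symmetric polynomial of degree $2^j$ in $Y_{1,\ell},\dots,Y_{k,\ell}$. Hence $Z_1$ has order at most $64\sum_{j<\log w}2^j<k/4$. The product $Z_0Z_1$ has the required order and error probability. ∎

We now prove Lemma C.3 with $c_0=2^{-17}$ and $C_0=2^{c_0k_0}$. If $k<k_0$ or $k<B$, the claimed bound is at least 1. So assume $k\ge\max\{k_0,B\}$.

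Let $\omega$ generate the multiplicative group of $\mathbb K_{B/64}$, which has odd order $R$. Regard $H$ as a function on $\mathbb Z_R^X$. Applying Fourier inversion over this field to each term of $H$ expresses every coordinate of $H$ as a linear combination of the characters

$$\omega^{\langle u,V|_X\rangle}=\prod_{g=1}^k\omega^{\langle u,V_g|_X\rangle},$$

where $u\in\mathbb Z_R^X$ has at most $r$ nonzero entries. There are at most $(|X|R)^r$ such $u$.

Expand each character by Lemma D.1. This gives products of $k$ elements of $\mathbb K$, in which the $g$th factor depends only on $V_g$. Replace each such product by the random function of Lemma D.2. The result has order at most $k/2$, and it differs from the character with probability at most

$$2^{132k/k_0}\cdot129\,e^{-k/2^{17}}\le2^{-c_0k}.$$

Use the same replacements in all $L$ coordinates, and take a union bound over $u$. Finally, apply to each coordinate an $\mathbb F_2$-linear map $\mathbb K_{B/64}\to\mathbb F_2$ that sends 1 to 1. This does not increase the order, and it leaves correct values unchanged. ∎

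## E. Proof of Theorem 4.2

Call a set of chunks *blocking* if no worker stores all of it. A blocking set has at least two elements, since every chunk is stored somewhere.

**Lemma E.1.** *Every placement with budget $q$ has a blocking set of size at most $\kappa$. The cyclic placement has one of size at most $\lceil p/s\rceil$.*

*Proof.* Select each chunk independently with probability $(\ln s)/s$. A given worker stores all the selected chunks with probability at most $1/s$. For each such worker, add one chunk that it misses. The resulting set is blocking, and its expected size is at most $\frac ps(1+\ln s)\le\kappa$. For the cyclic placement, take chunk $p$ and all multiples of $s$. ∎

We use the following theorem of Sherstov (2014). Suppose that $t\ge2$ players must decide whether subsets $X_1,\dots,X_t$ of an $M$-element set have a common element. Player $i$ sees every set except $X_i$, and the players broadcast their messages and share randomness. Then error at most $1/3$ requires $\Omega(\sqrt M/(t2^t))$ bits.

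**Final step.** Let $\{i_1,\dots,i_t\}$ be the blocking set of Lemma E.1. Put $n=\lfloor1/(3\varepsilon)\rfloor$ and $h=1/(2n)>\varepsilon$. Take as ground set the centers of the $n^d$ subcubes of side $1/n$. Define

$$f_{i_\ell}(\mathbf x)=-\sum_{\mathbf a\in X_\ell}\big(h-\|\mathbf x-\mathbf a\|_\infty\big)_+,$$

and let all other chunks be zero. Each summand vanishes outside the interior of its own subcube, so Assumption 1 holds. Every worker misses some $i_\ell$, and can therefore be simulated by player $\ell$.

If the sets have a common element, then $F^*=-th$. Outside the open subcubes of the common elements, $F\ge-(t-1)h>F^*+\varepsilon$. So any $\varepsilon$-minimizer identifies a common element.

The players run the protocol, and players 1 and 2 check the proposed element with one bit each. If the sets have no common element, the check always fails. Hence the cost plus 2 is $\Omega(n^{d/2}/(t2^t))$. ∎

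## F. Proof of Theorem 4.3

For large $C$, either hypothesis implies $s\le p/4$ and $d\le p$. Take the corresponding placement from Lemma C.1, and the keys $K$ from Appendix C. Put $m=\lceil\log(W/\nu)\rceil$, so that $m=O(\Lambda)$.

(a) With independent uniform bits $\xi_{\ell,\mathbf y}$, define over $\mathbb F_2$

$$E_w=\prod_{\ell=1}^m\Big(1+\sum_{\mathbf y\in\Gamma}\xi_{\ell,\mathbf y}[K(\mathbf y)<w]\Big),\qquad H=\sum_{w=0}^{W-1}E_w\sum_{\mathbf x\in\Gamma}[K(\mathbf x)=w]\,\mathbf x.$$

Suppose that $K$ has a unique minimizer $\mathbf x^*$, with key $w^*$.

- For $w<w^*$, the inner sum is zero.
- For $w=w^*$, the inner sum is $\mathbf x^*$ and $E_w=1$.
- For $w>w^*$, we have $E_w=0$ except with probability $2^{-m}$.

By Lemma C.2 and a union bound over $w$, $H$ is an $\varepsilon$-minimizer with probability at least $1-3\nu$.

Given $G$ and $\xi$, the function $H$ has order at most $m+1$ in the values $V(\mathbf x)$. Let $P$ be the function given by Lemma C.3 with $X=\Gamma$ and $r=m+1$. Then

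$$\Pr[P\ne H]\le C_0(NR)^{m+1}2^{-c_0k}\le2^{O(d\Lambda^2)-c_0k}\le\nu$$

when $C$ is large enough. Algorithm 1 outputs $P$, which proves (a) and the first claim of (b).

(b) Write $P=\sum_TP_T$, and let $U_T$ be the set of workers that do not store all the groups in $T$. By Lemma C.1(i), $|U_T|\le7p/8$. We apply a Reed–Solomon gradient code to the terms $P_T$.

Identify $\mathbb F_2^{db}$ with a field. It has more than $p$ elements, so we can choose distinct nonzero $\alpha_1,\dots,\alpha_p$ in it. Put

$$Q(z)=\sum_TP_T\prod_{j\in U_T}(1-z/\alpha_j).$$

Worker $j$ can compute $Q(\alpha_j)$, because every term it does not know is multiplied by zero. It sends this value. Since $\deg Q\le7p/8$, more than $7p/8$ messages determine $Q(0)=P$. ∎

## G. Proof of Theorem 4.4

Write $\mathbf x=(\mathbf y,z)$ with $z\in[0,1]$. For an integer $n\ge1$, put $h=1/(2n)$, and let $\mathcal A$ be the set of centers of the subcubes of side $1/n$ in $[0,1]^{d-1}$. For $\mathbf a\in\mathcal A$, put $\hat{\mathbf a}=(\mathbf a,\frac12)$. Given signs $A\in\{\pm1\}^{\mathcal A}$ and an *address* $\mathbf a\in\mathcal A$, define

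$$\phi(\mathbf v)=v_d\,(1-\|\mathbf v\|^2)_+^2,\qquad D_A(\mathbf x)=\frac{h^2}{24}\sum_{\mathbf a'\in\mathcal A}A_{\mathbf a'}\,\phi\Big(\frac{\mathbf x-\hat{\mathbf a}'}h\Big),$$

$$\Phi(\mathbf x)=\tfrac12\|\mathbf x-\hat{\mathbf a}\|^2+D_A(\mathbf x).$$

**Lemma G.1.** *The gradient of $D_A$ is $\frac12$-Lipschitz and has norm at most $1/16$. If $A_{\mathbf a}(z-\frac12)\ge0$, then $\Phi(\mathbf x)-\min\Phi\ge1/(9216\,n^2)$.*

*Proof.* On the unit ball, $(1-\|\mathbf v\|^2)^2$ has gradient norm at most 2 and Hessian norm at most 8. Hence $|\phi|\le1$, $\|\nabla\phi\|\le3$ and $\|\nabla^2\phi\|\le12$ there. Both $\phi$ and $\nabla\phi$ vanish on the unit sphere, and the summands of $D_A$ are supported on balls with disjoint interiors. This gives the first claim.

Suppose that $A_{\mathbf a}(z-\frac12)\ge0$. Within distance $h$ of $\hat{\mathbf a}$, both terms of $\Phi(\mathbf x)$ are nonnegative. Elsewhere, $\Phi(\mathbf x)\ge h^2/2-h^2/24>0$. On the other hand,

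$$\Phi\Big(\hat{\mathbf a}-\frac{A_{\mathbf a}h}{24}\,\mathbf e_d\Big)=\frac{h^2}{576}\Big(\frac12-\Big(1-\frac1{576}\Big)^2\Big)\le-\frac{h^2}{2304}=-\frac1{9216\,n^2}.\qquad∎$$

Let $\{i_1,\dots,i_t\}$ be a blocking set with $t\le\kappa$. We will write the address as $\mathbf a=h\mathbf 1+\mathbf a_1+\dots+\mathbf a_{t-1}$, with each $\mathbf a_\ell\in[0,1]^{d-1}$. Set

$$f_{i_t}(\mathbf x)=\frac1d\Big(\tfrac12\|\mathbf x-\tfrac12\mathbf 1\|^2+D_A(\mathbf x)\Big),\qquad f_{i_\ell}(\mathbf x)=-\frac1d\Big\langle\mathbf a_\ell+\frac{h-1/2}{t-1}\mathbf 1,\ \mathbf y\Big\rangle\quad(\ell<t),$$

and let all other chunks be zero. These functions are convex. Their gradients have $\ell_1$ norm at most 1, so Assumption 1 holds. Moreover, $F=\Phi/d$ up to an additive constant, so $F$ has the stated convexity and smoothness.

**Final step for (a).** Take $n=t$. For $\sigma\in\{0,1\}^t$, put

$$\mathbf a_\ell=(\sigma_\ell/n)\mathbf 1,\qquad A_{\mathbf a'}=(-1)^{\sigma_t+\lfloor na'_1\rfloor}.$$

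Then chunk $i_\ell$ depends only on $\sigma_\ell$, and $A_{\mathbf a}=(-1)^{\sigma_1+\dots+\sigma_t}$.

Let $\hat z$ be the last coordinate of the output. Each worker's contribution to $\mathbb E\hat z$ is independent of at least one $\sigma_\ell$. Therefore

$$\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_t}\big(\mathbb E\hat z-\tfrac12\big)=0,$$

and $A_{\mathbf a}(\mathbb E\hat z-\frac12)\ge0$ for some $\sigma$. For that instance, Jensen's inequality and Lemma G.1 give

$$\mathbb EF(\hat{\mathbf x})-F^*\ge F(\mathbb E\hat{\mathbf x})-F^*\ge\frac1{9216\,d\,t^2}.$$

**Final step for (b).** Take $n=2^\beta$. Then $1/(9216\,dn^2)>\varepsilon$, so by Lemma G.1 every $\varepsilon$-minimizer determines $A_{\mathbf a}$.

The vector $\mathbf a-h\mathbf 1$ is a linear function of its $(d-1)\beta$ binary digits. Assign $m=\lfloor(d-1)\beta/(t-1)\rfloor$ of these digits to each $\mathbf a_\ell$, and set the others to zero. With $M=2^m$, this gives $M^{t-1}$ addresses. Choose the address and the signs independently and uniformly. Fix the random string so that the average success probability is at least $2/3$.

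A worker without chunk $i_t$ sends a message that does not depend on $A$. Every other worker misses some $i_\ell$ with $\ell<t$. For a given $A$, its messages at all addresses can therefore be listed in a table with $M^{t-2}$ entries. Let $Z(A)$ be the collection of these tables. If the protocol has cost $L$, then $Z$ has at most $M^{t-2}L$ bits.

From $Z$ one can compute the server's output at every address, and so predict the signs $A_{\mathbf a}$ with average error at most $1/3$. Let $H_2$ be the binary entropy. Independence of the signs, Fano's inequality and concavity give

$$M^{t-2}L\ \ge\ I(A;Z)\ \ge\ \sum_{\mathbf a}I(A_{\mathbf a};Z)\ \ge\ M^{t-1}\big(1-H_2(1/3)\big)\ \ge\ 0.08\,M^{t-1}.$$

Hence $L\ge0.08\,M\ge0.04\cdot2^{(d-1)\beta/\kappa}$. ∎
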